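# Optimal nonlinear codes for Hebbian learning of tasks with few latent variables

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A Hebbian readout learns by averaging labelled activity patterns, so its speed of learning is set by the neural code. Wakhloo, Slatton and Chung found that, when tasks share many latent variables, the best Gaussian code is linear and disentangled. Here we fix the number $d$ of latent variables and optimize over all codes, allowing any nonlinearity, noise distribution and population size. We prove that the smallest error after $p$ samples has order $1/p$ for $d=2$, order $1/\sqrt{p\log p}$ for $d=3$, and order $1/\sqrt p$ for $d\ge4$. For isotropic latents we obtain the exact constants, and Gaussian codes never attain them when $d\ge 4$. In that case the optimal geometry is unique: the overlap between two responses must approach a multiple of the cotangent of the angle between their latents. We also find optimal populations of fixed size, whose eigenspectra follow a power law.

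## 2 Introduction

Many decisions rest on only a few quantities. A fruit is judged by its size, colour and firmness, and these are weighed one way if it is to be eaten today and another if it is to be stored. A single representation of the three variables has to support both decisions, as well as others that have not yet been learned.

One candidate is a disentangled representation, which gives each variable its own direction in the activity space. Such representations arise in systems trained on many tasks [2, 3]. Wakhloo, Slatton and Chung [1] gave a normative account of them. They calculated the error of a Hebbian readout on random linear classification tasks, for jointly Gaussian responses and latents in a limit of many latent variables. Minimizing their formula over covariance matrices gave a linear, disentangled code that approaches a whitening of the latents as the number $p$ of samples grows. However, experiments often involve few latent variables: the macaque data in [1] have six. This raises the question of what the best code is when the latent dimension is fixed and responses need not be Gaussian.

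There is considerable room for improvement. On linear inputs the Hebb rule has error of order $p^{-1/2}$ [4, 5], whereas other learning rules achieve order $1/p$ [6]. With a nonlinear code, the Hebb rule becomes the kernel mean classifier [7]. Suitable kernels make this classifier imitate the nearest neighbor rule, or make it consistent for very general targets [8, 9]. In related settings, Paccolat, Spigler and Wyart [10] gave scaling arguments for support vector machines with particular kernels in fixed dimension, and Samworth [11] optimized nearest neighbor weights by expanding the risk near the decision boundary. To our knowledge, none of this work determines the best error of a Hebbian readout over all codes.

In this study we determine the order of that error in every dimension. We also find its leading constant for isotropic latents, and for arbitrary latent covariance in three dimensions. We then identify the codes that attain it. The main difficulty is the lower bound, since a code may change with $p$ and have heavy tails, so that the readout need not be approximately Gaussian.

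## 3 Results

### 3.1 Limits of Hebbian multi-task learning

We use the tasks and readout of [1]. Latents $z\in\mathbb R^d$ are Gaussian with covariance $\Omega$, and a random hyperplane assigns the labels. A code is any noisy or noiseless map from latents to activity patterns $x$. We write $E^*(p)$ for the infimum of the task-averaged error over all codes (Methods).

For isotropic latents we prove (Supplemental Material, SM, Theorem 1) that

$$
\begin{aligned}
d=2:\quad&E^*(p)=\frac1{2(p+1)},\\
d=3:\quad&E^*(p)\sim\frac{\sqrt\pi}{2\sqrt{p\log p}},\\
d\ge4:\quad&E^*(p)\sim\frac{\beta_d}{\beta_{d-1}}\sqrt{\frac{d-3}{2\pi p}},
\end{aligned}
\qquad\qquad
\beta_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.
\tag{1}
$$

Here $\sim$ means that the ratio tends to one as $p\to\infty$. The orders are the same for every $\Omega$. In comparison, the whitened linear code has error $\sim\beta_d/\sqrt p$.

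Three is therefore a critical dimension. With two latent variables, a suitable code brings the Hebb rule arbitrarily close to the best possible learner. With three, coding gains a factor of order $\sqrt{\log p}$. With four or more, it can improve only the constant.

### 3.2 Optimal similarity between responses

The threshold has a geometric explanation. Errors occur at test stimuli close to the task boundary. Tilting the boundary by a small angle $\epsilon$ across such a stimulus changes the label of a training stimulus at angle $\theta$ from it with probability proportional to $\epsilon|\cot\theta|$. The best signal-to-noise ratio is thus obtained by giving that training stimulus the weight $\cot\theta$. The mean of $\cot^2\theta$ is $1/(d-3)$ for $d\ge4$, and it diverges logarithmically at $d=3$.

For $d\ge4$ and isotropic latents, we show that there is no other way to reach the optimum. In any asymptotically optimal sequence of codes, the responses to two independent stimuli satisfy, after an overall rescaling,

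$$x\cdot x'\longrightarrow\cot\theta(z,z')\quad\text{in probability}\tag{2}$$

(SM, Theorem 2).

For $d=3$ we solve the problem for every $\Omega$. The optimum is attained by a truncation of the similarity

$$\frac{z^\top\Omega^{-1}z'}{|z\times z'|}.\tag{3}$$

The numerator is the overlap of the whitened linear code. The denominator uses the original metric of the latent space. When $\Omega$ is not isotropic, the resulting error is strictly below the value in Eq. (1).

### 3.3 Optimal populations of fixed size

We next fix the number of neurons $n$, with $d\ge4$ and isotropic latents. Suppose $n=\binom{L+d-1}{d-1}$ with $L$ odd. Then an asymptotically optimal population has as its tuning curves the odd spherical harmonics of degree at most $L$, with explicit gains (Methods; SM, Theorem 2). For $n=d$ this is the divisively normalized code $x=z/|z|$.

The table gives the number of samples needed to reach a small error, relative to the best Gaussian code of any size.

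| $d$ | $L=1$ ($n=d$) | $L=3$ | unlimited $n$ |
|---|---|---|---|
| 4 | 0.88 | 0.76 ($n=20$) | $2/\pi\approx0.64$ |
| 5 | 0.91 | 0.83 ($n=35$) | $\pi/4\approx0.79$ |
| 6 | 0.92 | 0.87 ($n=56$) | $8/(3\pi)\approx0.85$ |

The eigenvalues of the neural covariance of these codes decay as

$$\psi_i\asymp i^{-(d-2)/(d-1)}.\tag{4}$$

As the population grows, its participation ratio diverges, although the latent dimension stays fixed.

## 4 Discussion

We have determined how far neural coding can compensate for the simplicity of Hebbian learning. It compensates completely for two latent variables. From three onward, a polynomial gap to the best learning rules remains for every code.

The results extend one prediction of [1] and qualify another. The prediction that abundant data favor high-dimensional activity extends beyond the $d$ latent directions, into nonlinear functions of the latents. Linear codes, however, are not optimal at fixed $d$, even though every task is linear. Their relative efficiency, $(d-3)/(2\pi\beta_{d-1}^2)$, tends to one as $d$ grows, which is consistent with the limit studied in [1].

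Several questions remain. For $d\ge4$ and anisotropic latents we bound the leading constant on both sides but do not determine it. For $d\ge3$ our results concern large $p$. Finally, the optimization permits noiseless neurons. The decay in Eq. (4) is slower than that measured in visual cortex [12], and it would be interesting to learn how unavoidable noise changes the exponent.

## 5 Methods

### 5.1 Model with arbitrary codes

Let $z\sim\mathcal N(0,\Omega)$ with $\Omega\succ0$, and let $y=\operatorname{sign}(T\cdot z)$ with $T\sim\mathcal N(0,I_d)$. A *code* is a measurable map $x=F(z,\xi)\in\mathbb R^n$. The noise $\xi$ has any distribution, is independent of $z$ and $T$, and is drawn afresh at each presentation. The code may depend on $p$ and $\Omega$. Given $p$ independent samples, the prediction for a new stimulus is

$$\hat y_+=\operatorname{sign}\sum_{\mu=1}^p y_\mu\,x_\mu\cdot x_+,$$

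with ties broken by a fair coin. The error is $E_g=\mathbb P(\hat y_+\ne y_+)$. We denote its infimum over $n$-neuron codes by $E_n^*(p)$ and set $E^*(p)=\inf_nE_n^*(p)$.

### 5.2 Dependence on the latent covariance

The whitened direction $u=\Omega^{-1/2}z/|\Omega^{-1/2}z|$ is uniform on the sphere $S^{d-1}$. In these coordinates the task vector is $\Omega^{1/2}T$. Its direction has density

$$h(v)=(\det\Omega)^{-1/2}(v^\top\Omega^{-1}v)^{-d/2}$$

with respect to the uniform probability measure. Let $e$ be uniform on the sphere and $v$ uniform among unit vectors orthogonal to $e$. Define

$$H(e)=\mathbb E_v\,h(v)^{2/3},\qquad\kappa(\Omega)=\mathbb E_e\,H(e)^{3/2}.$$

Then $0<\kappa\le1$ by Jensen's inequality, with equality exactly when $\Omega\propto I$. For $d=3$, averaging over the circle gives $\kappa=(\det\Omega)^{1/4}\,\mathbb E_e(e^\top\Omega e)^{-3/4}$.

### 5.3 Harmonic codes

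Let $d\ge4$, and let $Y_{\ell m}$ be real orthonormal spherical harmonics. There are $N_\ell=\frac{2\ell+d-2}{d-2}\binom{\ell+d-3}{\ell}$ of degree $\ell$. For odd $\ell$ set

$$\lambda_1=\frac1{d-1},\qquad\lambda_{\ell+2}=\frac{\ell(\ell+2)}{(\ell+d-2)(\ell+d)}\,\lambda_\ell.\tag{5}$$

The *harmonic code* of odd degree $L$ has the responses $\sqrt{\lambda_\ell}\,Y_{\ell m}(u)$ for odd $\ell\le L$. It uses $\binom{L+d-1}{d-1}$ neurons.

Let $\psi_1\ge\psi_2\ge\cdots$ list each $\lambda_\ell$ with multiplicity $N_\ell$. The covariance eigenvalues of a harmonic code form an initial segment of this list. Since $\lambda_\ell\asymp\ell^{-(d-2)}$ and $N_\ell\asymp\ell^{d-2}$, Eq. (4) follows. In particular $\sum\psi_i=\infty$ and $\sum\psi_i^2<\infty$, so the participation ratio diverges with $L$.

# Supplemental Material

Throughout, $d$ and $\Omega$ are fixed. For $d\ge3$, $r_d(p)$ denotes the right side of the corresponding line of Eq. (1). We write $Q$ for the standard Gaussian upper tail, so that $\int_0^\infty Q(at)\,dt=1/(a\sqrt{2\pi})$. A term $o_P(1)$ tends to zero in probability. The standard facts about spherical harmonics that we use can be found in [13].

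## S1 Proof of the optimal error formulas

**Theorem 1.**

*(a) If $d=2$, then for every $p\ge1$, $E^*(p)$ equals the smallest error of any learning rule with direct access to the latents. This error has order $1/p$, and equals $1/(2(p+1))$ when $\Omega\propto I$.*

*(b) If $d\ge3$, then*
$$\kappa(\Omega)\le\liminf_{p\to\infty}\frac{E^*(p)}{r_d(p)}\le\limsup_{p\to\infty}\frac{E^*(p)}{r_d(p)}\le1.$$

*(c) If $d=3$, then $E^*(p)/r_3(p)\to\kappa(\Omega)$.*

**Proof.** We start with (a). Take $x=(z/|z|)^{\otimes L}$ with $L$ odd, and identify each stimulus with the line it spans. As $L\to\infty$, the readout is almost surely decided by the training line nearest to the test line. The limiting rule errs exactly when the task boundary lies in the short arc between these two lines.

Given the data, the boundary is uniform in one gap between consecutive training lines. The short arc either lies outside this gap or covers at most half of it. The posterior error probability is thus never above $1/2$, so the rule is Bayes optimal.

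If $\Omega\propto I$, the arc length $\pi D$ satisfies $\mathbb P(D>s)=(1-2s)^p$ for $0\le s\le1/2$. The error is then $\mathbb ED=1/(2(p+1))$. For other $\Omega$ the order is the same, because $h$ is bounded above and away from zero.

*Coordinates near the boundary.* Now let $d\ge3$. Write a presentation as $\zeta=(u,\xi)$, absorbing into $\xi$ the whitened radius and an auxiliary uniform variable. Norms and inner products of functions refer to $L^2$ of one training presentation.

Condition on the test presentation $\zeta_+$, with direction $e$, and put $k(\zeta)=x(\zeta)\cdot x(\zeta_+)$. The whitened task is a positive multiple of $v+\epsilon e$, where $v\perp e$ is a unit vector. The correct label is $\operatorname{sign}\epsilon$, and the readout is the sign of

$$S_\epsilon=\sum_\mu\operatorname{sign}\big((v+\epsilon e)\cdot u_\mu\big)\,k(\zeta_\mu).$$

Let $\operatorname{err}(\epsilon)$ be the error probability given $\zeta_+,v,\epsilon$. Taking $v$ uniform, we have

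$$E_g=\beta_d\,\mathbb E_{\zeta_+,v}\int_{\mathbb R}h\Big(\frac{v+\epsilon e}{\sqrt{1+\epsilon^2}}\Big)\frac{\operatorname{err}(\epsilon)}{(1+\epsilon^2)^{d/2}}\,d\epsilon.\tag{S1}$$

Write $u=\cos\theta\,e+\sin\theta\,\omega$, where $\omega\perp e$ is a unit vector, and let $\rho=|\cot\theta|$. For $\epsilon>0$, the tasks with parameters $-\epsilon,0,\epsilon$ agree outside the wedge

$$W_\epsilon=\{u:|v\cdot\omega|\le\epsilon\rho\}.$$

Inside it, the tasks $\pm\epsilon$ give the labels $\pm\operatorname{sign}(e\cdot u)$. Define

$$q_\epsilon(u)=\mathbb P_v(u\in W_\epsilon),\qquad(A_\epsilon g)(v)=\epsilon^{-1}\,\mathbb E_\zeta\big[g\operatorname{sign}(e\cdot u)\mathbf 1_{W_\epsilon}\big].$$

We regard $A_\epsilon$ as an operator from $L^2(\zeta)$ to $L^2(v)$. Set $b=2\beta_{d-1}$, $M=\log\log p$, and

$$G_p=\begin{cases}b/\sqrt{d-3},&d\ge4,\\ b\sqrt{\tfrac12\log p},&d=3,\end{cases}\qquad\epsilon_p=\frac1{G_p\sqrt p}.$$

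With these definitions, $r_d(p)=\sqrt{2/\pi}\,\beta_d\,\epsilon_p$. The first lemma bounds the signal produced by a small tilt, and shows that it is linear in the tilt uniformly over codes.

**Lemma 1.** *Fix $t>0$ and let $\epsilon=t\epsilon_p$. Then*

*(i) $\|A_\epsilon\|=\|q_\epsilon\|/\epsilon\sim G_p$, and for $d\ge4$, $q_\epsilon/\epsilon\to b\rho$ in $L^2$;*

*(ii) $\|A_\epsilon-A_{\epsilon_p}\|=o(G_p)$;*

*(iii) $\delta_p:=p\sup\{\mathbb E[q_\epsilon\mathbf 1_B]:\mathbb P(B)\le M/p\}\to0$.*

*Proof.* Let $Z_j$ be the zonal polynomial of degree $j$ on $S^{d-2}$, with $Z_j(1)=1$. Put

$$a_{j,\epsilon}(\theta)=\epsilon^{-1}\,\mathbb E_v\big[Z_j(v\cdot\omega)\mathbf 1\{|v\cdot\omega|\le\epsilon\rho\}\big].$$

The operator first averages over $\xi$. By the Funk–Hecke formula, it maps $F(\theta)Y(\omega)$, with $Y$ a harmonic of degree $j$, to $\mathbb E[F\operatorname{sign}(\cos\theta)\,a_{j,\epsilon}]\,Y(v)$. Hence

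$$\|A_\epsilon\|=\sup_j\|a_{j,\epsilon}\|,\qquad\|A_\epsilon-A_{\epsilon'}\|=\sup_j\|a_{j,\epsilon}-a_{j,\epsilon'}\|.$$

Since $|Z_j|\le1$, we have $|a_{j,\epsilon}|\le a_{0,\epsilon}=q_\epsilon/\epsilon$.

Suppose $d\ge4$. The density of $v\cdot\omega$ is $\beta_{d-1}(1-s^2)^{(d-4)/2}$, so $a_{0,\epsilon}\le b\rho$. Also $\mathbb E\rho^2=1/(d-3)$, because $\rho^2$ is a ratio of independent chi-squared variables with $1$ and $d-1$ degrees of freedom.

Laplace's formula states that $Z_j(s)=\mathbb E(s+i\sqrt{1-s^2}\,U)^j$, where $U$ is a coordinate of a uniform point of $S^{d-3}$. It shows that $Z_j\to0$ uniformly on $[-\frac12,\frac12]$, so the $Z_j$ are equicontinuous at zero. Therefore $\sup_j|a_{j,\epsilon}-bZ_j(0)\rho|\to0$ pointwise. Dominated convergence gives (i) and (ii).

Suppose $d=3$. Direct integration gives

$$a_{j,\epsilon}=bZ_j(0)\frac{\sin j\alpha}{j\epsilon},\qquad\alpha=\arcsin\min(1,\epsilon\rho),$$

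where $\sin(j\alpha)/j$ means $\alpha$ if $j=0$. Put $R=1/(\epsilon\max(j,1))$. The fraction equals $\rho+O(\rho^3/R^2)$ for $\rho\le R$, and is $O(R)$ for $\rho>R$. The density of $\rho$ is $(1+\rho^2)^{-3/2}\le\rho^{-3}$. Thus, uniformly in $j$,

$$\big\|a_{j,\epsilon}-bZ_j(0)\rho\mathbf 1_{\rho\le R}\big\|=O(1).$$

Multiplying $R$ by $t$ changes $\rho\mathbf 1_{\rho\le R}$ by at most $\sqrt{|\log t|}$ in norm, which gives (ii). For $R\ge1$ we have $\|\rho\mathbf 1_{\rho\le R}\|^2=\log R+O(1)$, which gives (i).

In both cases $q_\epsilon\le C\epsilon\rho$ and $\mathbb P(\rho>R)\le CR^{-(d-1)}$. It follows that $\mathbb E[\rho\mathbf 1_B]\le C\,\mathbb P(B)^{1-1/(d-1)}$. So $\delta_p\le C\epsilon Mp^{1/(d-1)}\to0$. ∎

To handle heavy tails we truncate at a quantile, a standard device for sums of independent variables [14]. The next lemma says that a sum which stays near zero on the truncated scale cannot be more concentrated than a Gaussian.

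**Lemma 2.** *Fix $K\ge1$. Let $X$ be a real random variable and $B$ an event of probability $M/p$, with $|X|\ge\tau$ on $B$ and $|X|\le\tau$ off $B$. Suppose that $\sigma^2:=p\,\mathbb E[X^2\mathbf 1_{B^c}]>0$, and that the sum $S$ of $p$ independent copies of $X$ satisfies*

$$\mathbb P\big(|S|\le K(\sigma+\tau)\big)\ge0.95.\tag{S2}$$

*Then, for large $p$, $\tau\le\sigma$, and every interval $I$ satisfies*

$$\mathbb P(S\in I)\le1-2Q\Big(\frac{|I|}{2\sigma}\Big)+o(1).$$

*The threshold on $p$ and the $o(1)$ term depend only on $K$.*

*Proof.* We use the Kolmogorov–Rogozin inequality [15]. It states that if $X$ avoids each closed interval of length $a$ with probability at least $\nu$, then $S$ lies in any such interval with probability at most $C/\sqrt{p\nu}$.

Suppose $\tau>M^{-1/4}\sigma$. Markov's inequality gives $\mathbb P(|X|<\tau/2)\ge1-5M/p$, while $\mathbb P(|X|\ge\tau)\ge M/p$. An interval of length $\tau/2$ cannot meet both of these ranges, so we may take $a=\tau/2$ and $\nu=M/p$. The range in (S2) is covered by $O(KM^{1/4})$ such intervals. Its probability is then $O(KM^{-1/4})$, a contradiction. Hence $\tau\le M^{-1/4}\sigma$.

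We next bound $m=\mathbb E[X\mathbf 1_{B^c}]$. By (S2), $\mathbb P(|S|>2K\sigma)\le0.05$. With primes denoting independent copies, Lévy's inequality [16, Proposition 2.3] gives

$$\mathbb P\big(\max_\mu|X_\mu-X'_\mu|>4K\sigma\big)\le2\,\mathbb P(|S-S'|>4K\sigma)\le0.2.$$

Since $\mathbb P(|X'|\le\sigma)\ge0.8$, considering the first index with $|X_\mu|>5K\sigma$ shows that such an index exists with probability at most $1/4$. The number $N$ of samples in $B$ exceeds $4M$ with probability at most $1/4$. The sum of the remaining samples differs from $pm$ by more than $2\sigma$ with probability at most $1/4$.

Together with $|S|>2K\sigma$, these exceptional events have total probability at most $0.8$. Any outcome outside them yields $p|m|\le(2+2K+20KM)\sigma$. In particular $pm^2=o(\sigma^2)$.

Now condition on the indices and values of the samples in $B$. With probability $1-o(1)$ we have $N\le\sqrt p$. The other summands are then independent, bounded by $\tau=o(\sigma)$, and have total variance $(1+o(1))\sigma^2$. The Berry–Esseen theorem completes the proof, since among intervals of a given length the one centered at the mean has the largest Gaussian probability. ∎

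*The lower bound.* Take any sequence of codes, one for each $p$. Given $\zeta_+$, let $B$ be an event of probability $M/p$ on which $|k|$ is largest, using the auxiliary variable to split ties. Let $\tau$ be the corresponding quantile, and put

$$\sigma^2=p\|k\mathbf 1_{B^c}\|^2,\qquad g=\frac{\sqrt p\,k\mathbf 1_{B^c}}{\sigma},\qquad\gamma=\frac{(A_{\epsilon_p}g)(v)}{G_p}.$$

Set $g=0$ if $\sigma=0$. None of $B,\tau,\sigma,g$ depends on the task. Since $\|g\|\le1$, Lemma 1 gives $\mathbb E_v\gamma^2\le1+o(1)$.

Fix $t>0$ and $\epsilon=t\epsilon_p$. We compare the tasks $\pm\epsilon$ on the same presentations. Unless $S_{-\epsilon}\le0\le S_\epsilon$, at least one prediction is wrong. Thus

$$\Pi(t):=\operatorname{err}(\epsilon)+\operatorname{err}(-\epsilon)\ge1-\mathbb P(S_{-\epsilon}\le0\le S_\epsilon\mid\zeta_+,v).\tag{S3}$$

Only samples in the wedge contribute to $S_{\pm\epsilon}-S_0$. Averaged over $v$, the probability that one of these lies in $B$ is at most $\delta_p$.

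Let $m_\pm$ be the mean contribution of the samples outside $B$. The variance of this contribution, averaged over $v$, is at most

$$4p\,\mathbb E[k^2\mathbf 1_{B^c}q_\epsilon]\le4\delta_p(\sigma^2+\tau^2).$$

To see this, separate the set of probability $M/p$ where $\rho$ is largest. On it use $k^2\mathbf 1_{B^c}\le\tau^2$ and Lemma 1(iii). Off it, $q_\epsilon\le\delta_p/M$, because $q_\epsilon$ is nondecreasing in $\rho$. Chebyshev's inequality now gives

$$|S_{\pm\epsilon}-S_0-m_\pm|\le\delta_p^{1/4}(\sigma+\tau)\tag{S4}$$

outside an event of conditional probability $o_P(1)$. When $\sigma>0$, Lemma 1 also gives

$$\frac{m_+-m_-}{2\sigma}=\frac{t\,(A_\epsilon g)(v)}{G_p}=t\gamma+o_P(1),\qquad\mathbb E_v\max_\pm|m_\pm|\le2\sigma\sqrt p\,\|q_\epsilon\|=(2t+o(1))\sigma.\tag{S5}$$

Fix $K\ge1$. We distinguish three cases, which depend on $(\zeta_+,v)$ but not on $t$.

1. Suppose $\sigma=0$. Then $S_\epsilon=S_{-\epsilon}$ unless a sample lies in both $B$ and the wedge. So $\Pi(t)\ge1-o_P(1)$.
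2. Suppose $\sigma>0$ and $S_0$ violates (S2). By (S5), $|m_\pm|\le K\sigma/2$ outside a set of $v$ of probability at most $(4t+o(1))/K$. For these $v$, the event in (S3) together with (S4) forces $|S_0|\le K(\sigma+\tau)$. So $\Pi(t)\ge0.05-o_P(1)$.
3. Suppose $\sigma>0$ and $S_0$ satisfies (S2). Lemma 2 applies to its summands, so $\tau\le\sigma$. By (S4) and (S5), the event in (S3) confines $S_0$ to an interval determined by $(\zeta_+,v)$, of length $2\sigma(t\gamma^++o_P(1))$, where $\gamma^+=\max(\gamma,0)$. So $\Pi(t)\ge2Q(t\gamma^+)-o_P(1)$.

The error terms in these three bounds may be taken bounded, so they vanish in expectation. Restrict (S1) to $|\epsilon|\le R\epsilon_p$ and use the continuity of $h$. Dominated convergence in $t$ gives

$$\frac{E_g}{r_d}\ge\sqrt{\frac\pi2}\;\mathbb E\Big[h(v)\min\Big\{\frac R{20},\int_0^R2Q(t\gamma^+)\,dt\Big\}\Big]-\frac{CR^2}K-o(1).$$

For $\eta>0$, replacing $\gamma^+$ by $\max(\gamma,\eta)$ lowers the integral and makes it converge uniformly as $R\to\infty$. Choosing $R$ large and then $K$ large, we obtain, for every fixed $\eta>0$,

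$$\frac{E_g}{r_d}\ge\mathbb E\,\frac{h(v)}{\max(\gamma,\eta)}-o(1).\tag{S6}$$

Hölder's inequality gives

$$\mathbb E_v\frac{h(v)}{\max(\gamma,\eta)}\ge\frac{H(e)^{3/2}}{\big(\mathbb E_v\max(\gamma,\eta)^2\big)^{1/2}}\ge\frac{H(e)^{3/2}}{\sqrt{1+\eta^2+o(1)}}.$$

Letting $\eta\to0$ proves the lower bounds in (b) and (c).

*The upper bounds.* Suppose $k\,(e\cdot u)\ge0$, and that $k$ changes sign under the reflection $u\mapsto u-2(e\cdot u)e$. Outside the wedge this reflection preserves the label, so the contributions to the mean cancel. The summands of $S_{\pm\epsilon}$ therefore have mean $\pm m(\epsilon)$, and Chebyshev's inequality gives

$$m(\epsilon)=\mathbb E\big[|k|\mathbf 1_{W_\epsilon}\big],\qquad\operatorname{err}(\pm\epsilon)\le\frac{\|k\|^2}{p\,m(\epsilon)^2}.\tag{S7}$$

This bound and the limits below remain valid if ties count as errors.

Let $d\ge4$, and let $P_\ell$ be the zonal polynomial on $S^{d-1}$ with $P_\ell(1)=1$. The harmonic code has $k=K_L(\cos\theta)$, where $K_L=\sum_{\ell\le L,\ \ell\text{ odd}}\lambda_\ell N_\ell P_\ell$. We need its relation to the cotangent, and its sign.

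**Lemma 3.** *For $d\ge4$ we have, in $L^2$,*
$$\cot\theta=\frac{\beta_d}{\beta_{d-1}}\sum_{\ell\text{ odd}}\lambda_\ell N_\ell P_\ell(\cos\theta).$$
*Moreover, $K_L(s)>0$ for $0<s<1$.*

*Proof.* Draw $v\perp e$ uniformly and then $u\perp v$ uniformly. Each averaging step multiplies a harmonic of degree $j$ by $P_j(0)$. The resulting law of $\theta$ has density $\beta_{d-1}/(\beta_d\sin\theta)$ relative to its law under uniform $u$. Hence, for uniform $u$,

$$\mathbb E\frac{P_j(\cos\theta)}{\sin\theta}=\frac{\beta_d}{\beta_{d-1}}P_j(0)^2.$$

Now use the recurrence $(2\ell+d-2)sP_\ell=(\ell+d-2)P_{\ell+1}+\ell P_{\ell-1}$, together with its consequence $P_{\ell+1}(0)=-\frac\ell{\ell+d-2}P_{\ell-1}(0)$. These give

$$\mathbb E[\cot\theta\,P_\ell(\cos\theta)]=\frac{\beta_d}{\beta_{d-1}}\cdot\frac{\ell\,P_{\ell-1}(0)^2}{\ell+d-2}.$$

The last factor vanishes for even $\ell$ and satisfies Eq. (5) for odd $\ell$. This proves the expansion.

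For the sign we use Feldheim's method of transferring a trigonometric inequality to higher dimensions [17]. Take the zonal harmonic polynomial of a four-dimensional subspace containing $e$, and average it over the rotations of $\mathbb R^d$ that fix $e$. This gives

$$P_\ell(s)=\mathbb E\Big[r^\ell\,\frac{\sin((\ell+1)\phi)}{(\ell+1)\sin\phi}\Big],\qquad r\cos\phi=s,\quad0<r\le1,$$

where the law of $(r,\phi)$ does not depend on $\ell$. For $0<s<1$ we have $0<2\phi<\pi$ almost surely. The Fejér–Jackson inequality [17] then states that $\sum_{i=1}^j\sin(2i\phi)/i>0$ for every $j$.

Summation by parts proves the claim, provided that $N_\ell\lambda_\ell$ decreases. We have

$$\frac{N_{\ell+2}\lambda_{\ell+2}}{N_\ell\lambda_\ell}=\frac{\ell(\ell+d-1)(2\ell+d+2)}{(\ell+1)(\ell+d)(2\ell+d-2)},$$

and the denominator exceeds the numerator by $d(d-2)$. ∎

Thus (S7) applies to the harmonic code. Put $\Lambda_L=\|k\|^2=\sum_{\ell\le L,\ \ell\text{ odd}}N_\ell\lambda_\ell^2$. As $\epsilon\to0$,

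$$m(\epsilon)/\epsilon\to b\langle k,\cot\theta\rangle=2\beta_d\Lambda_L.$$

The Berry–Esseen theorem gives $\operatorname{err}(t/\sqrt p)\to Q(2\beta_d\sqrt{\Lambda_L}\,|t|)$. Since $m$ is nondecreasing, $m(\epsilon)\ge c\min(\epsilon,1)$. So (S7) justifies dominated convergence on $|\epsilon|\le1$ in (S1), and the remaining range contributes $O(1/p)$. Using $\mathbb Eh(v)=1$, we obtain

$$\sqrt p\,E_g\to(2\pi\Lambda_L)^{-1/2}.\tag{S8}$$

By Parseval's identity, $\Lambda_L$ increases to $\Lambda_\infty=\beta_{d-1}^2/((d-3)\beta_d^2)$. As $r_d=(2\pi p\Lambda_\infty)^{-1/2}$, this proves (b) for $d\ge4$.

For $d=3$, consider the bounded symmetric kernel

$$J(u,u')=h\Big(\frac{u\times u'}{|u\times u'|}\Big)^{1/3}\cot\theta\;\mathbf 1\{|\cot\theta|\le\sqrt p\},$$

where $\theta$ is the angle between $u$ and $u'$. Before truncation it is a constant multiple of Eq. (3). We first analyze the readout with $k=J(\cdot,e)$, to which (S7) applies. We have $\|k\|^2\sim\frac12H(e)\log p$.

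Let $\epsilon=t\epsilon_p$, so that $\epsilon\sqrt p\to0$. On the part of the wedge where $k\ne0$, the vector $e\times\omega$ is within $o(1)$ of $\pm v$. Hence $m(\epsilon)\sim\frac12b\,\epsilon\,h(v)^{1/3}\log p$. The summands are $O(\sqrt p)=o(\sqrt p\,\|k\|)$, so the Berry–Esseen theorem gives

$$\operatorname{err}(\pm t\epsilon_p)\to Q\big(t\,h(v)^{1/3}H(e)^{-1/2}\big).$$

For $\epsilon\le p^{-1/4}$, restricting to $\rho\le p^{1/4}$ shows that $m(\epsilon)\ge c\,\epsilon\log p$. In this range (S7) bounds the error by $C/t^2$. For larger $\epsilon$, monotonicity of $m$ bounds it by $C/(\sqrt p\log p)=o(r_3)$. Dominated convergence in (S1) yields

$$E_g/r_3\to\mathbb E\big[h(v)^{2/3}H(e)^{1/2}\big]=\kappa(\Omega)\le1.$$

It remains to realize $J$ by a finite population. Fix $p$, partition the sphere into small cells, and average $J$ over each pair of cells. Adding a large multiple of the identity makes the resulting symmetric matrix a Gram matrix. Assign its Gram vectors to the cells as responses.

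The added diagonal matters only if the test stimulus shares a cell with a training stimulus. As the cells shrink, the probability of this vanishes and the cell averages converge to $J$ in $L^2$. The upper limit of the error is thus at most that of $J$ with ties counted as errors. This proves (c), and (b) for $d=3$. ∎

The calculation leading to (S8) also applies to the whitened linear code, for every $d\ge2$. After rescaling, $\|k\|=1$ and $m(\epsilon)=\sqrt{2/\pi}\,\epsilon/\sqrt{1+\epsilon^2}$. This recovers $E_g\sim\beta_d/\sqrt p$.

## S2 Geometry of optimal codes

**Theorem 2.** *Let $d\ge4$ and $\Omega=I$.*

*(a) If a sequence of codes has $E_g\sim E^*(p)$, then there are constants $a_p>0$ such that $x\cdot x'/a_p\to\cot\theta(z,z')$ in probability, for two independent presentations.*

*(b) For fixed $n$,*
$$\liminf_{p\to\infty}\sqrt p\,E_n^*(p)\ge\Big(2\pi\sum_{i\le n}\psi_i^2\Big)^{-1/2}.$$
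*If $n=\binom{L+d-1}{d-1}$ with $L$ odd, the harmonic code attains this bound.*

*(c) The infimum of $E_g$ over codes for which $(x,z)$ is a centered Gaussian vector is $\sim\beta_d/\sqrt p$.*

**Proof.** Let $\chi_e=\sqrt{d-3}\,\cot\theta$, which has unit norm. Consider a sequence of codes, and a subsequence along which $E_g/r_d\to D<\infty$.

Eq. (S6) with $h=1$ gives $\limsup\mathbb P(\gamma\le0)\le\eta D$ for every $\eta>0$. Since $\mathbb E\gamma^2$ is bounded, the negative part of $\gamma$ vanishes in mean. Applying Jensen's inequality to (S6) and letting $\eta\to0$ therefore gives $\liminf\mathbb E\gamma\ge1/D$. By Lemma 1(i), $\mathbb E_v\gamma=\langle g,\chi_e\rangle+o(1)$ uniformly. Hence

$$\liminf\mathbb E\langle g,\chi_e\rangle\ge1/D.\tag{S9}$$

For (a) we have $D=1$, so $\mathbb E\|g-\chi_e\|^2\to0$. Since $\mathbb P(B)\to0$, this means that

$$\frac{\sqrt p\;x(\zeta)\cdot x(\zeta_+)}{\sigma(\zeta_+)}\to\sqrt{d-3}\,\cot\theta\quad\text{in probability}.$$

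Exchanging the two presentations shows that $\sigma(\zeta)/\sigma(\zeta_+)\to1$ in probability. These two scales are independent and identically distributed, so the ratio of either to their median also tends to one. This proves (a).

For (b), let $\mathcal C=\mathbb E_e[\chi_e\otimes\chi_e]$. By Lemma 3, its nonzero eigenvalues are $\psi_i^2/\Lambda_\infty$. Draw $N$ independent test presentations, with associated $g_j,\chi_j,B_j$, and put $B_0=\bigcup_jB_j$.

Each $g_j\mathbf 1_{B_0^c}$ has norm at most one and has the form $(w\cdot x)\mathbf 1_{B_0^c}$ for some $w\in\mathbb R^n$. These functions therefore span a space of dimension at most $n$. Let $\mathcal P$ be the orthogonal projection onto it. As $\mathbb P(B_0)\le NM/p\to0$, we have $\|\chi_j\mathbf 1_{B_0}\|\to0$ uniformly. With $\widehat{\mathcal C}=N^{-1}\sum_j\chi_j\otimes\chi_j$, it follows that

$$\frac1N\sum_j\langle g_j,\chi_j\rangle^2\le\operatorname{Tr}(\mathcal P\widehat{\mathcal C})+o(1)\le\frac{\sum_{i\le n}\psi_i^2}{\Lambda_\infty}+\sqrt n\,\|\widehat{\mathcal C}-\mathcal C\|_{\mathrm{HS}}+o(1).$$

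The Hilbert–Schmidt norm has expectation at most $N^{-1/2}$. Take expectations, let $p\to\infty$, and then let $N\to\infty$. Eq. (S9) gives $D^{-2}\le\sum_{i\le n}\psi_i^2/\Lambda_\infty$, which is the stated lower bound. Attainment follows from (S8).

For (c), $k$ is a centered Gaussian variable given $\zeta_+$. So either $g=0$ or $\|g-k/\|k\|\|=o(1)$, uniformly over such codes. Moreover $\mathbb E[k\mid z]=w\cdot z$ with $|w|\le\|k\|$. By rotational symmetry about $e$,

$$\langle g,\chi_e\rangle\le\langle e\cdot z,\chi_e\rangle+o(1),\qquad\langle e\cdot z,\chi_e\rangle=\sqrt{d-3}\;\mathbb E\frac1{|z_\perp|}=\frac{\sqrt{d-3}}{\sqrt{2\pi}\,\beta_{d-1}},$$

where $z_\perp$ is the component of $z$ orthogonal to $e$. Eq. (S9) now gives $\liminf\sqrt p\,E_g\ge\beta_d$, and the linear code attains this value. Finally, $e\cdot z$ and $\chi_e$ are distinct unit vectors, so their inner product is strictly below one. Gaussian codes are therefore suboptimal in every dimension $d\ge4$. ∎
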